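# On the Iterated-Logarithmic Rate of Thompson Sampling for Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Kaufmann and Riviere proved that Thompson Sampling with independent priors gives a wrong dose to $O(\log n)$ of $n$ patients in expectation. For practical use they favored versions based on a two-parameter logistic model, for which they gave no guarantee. We determine the rate of logistic Thompson Sampling for almost every increasing toxicity curve. The expected fraction of patients given a wrong dose is $\exp(-\Theta(\log_{(d)}n))$, where $\log_{(d)}$ is the $d$-fold iterated logarithm and $d$ is an explicit integer attached to the curve. With $K$ doses the largest value of $d$ is $K-1$, and it occurs on an open set of curves. Reaching error probability $\alpha$ can therefore require a number of patients that is a tower of $K-1$ exponentials in $\log(1/\alpha)$. No recommendation rule avoids this cost.

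## 1. Introduction

A phase I trial seeks the Maximum Tolerated Dose (MTD), the dose whose toxicity probability is closest to a target. Model-based designs such as the Continual Reassessment Method (CRM) of O'Quigley et al. (1990) fit a parametric curve to the outcomes. The model is a working approximation, so these designs are judged on curves that are only assumed to be increasing.

The CRM is consistent under conditions on the true curve (Shen and O'Quigley, 1996; Cheung and Chappell, 2002). However, no design that always allocates its current estimate of the MTD is strongly consistent on all increasing curves (Azriel et al., 2011). Oron and Hoff (2013) documented the tendency of such designs to settle early on one dose. Koopmeiners and Wey (2014) proposed randomizing according to posterior probabilities as a remedy, and evaluated it by simulation.

Aziz, Kaufmann and Riviere (2021), henceforth AKR, studied dose-finding by Thompson Sampling (Thompson, 1933). With independent uniform priors, they proved that the expected number of wrong allocations is logarithmic, with the optimal constant. Their simulations favor the logistic model, and they ask for a practical design with finite-time guarantees.

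In this paper we determine how much of their theorem survives the move to the logistic model. Misspecification is known to harm bandit algorithms in other settings. Fan and Glynn (2021) obtain polynomial regret when the reward distribution is misspecified. Dai et al. (2026) show that Thompson Sampling over finitely many wrong models can lock onto a self-confirming action and incur linear regret. The behavior we find lies between these two. The design escapes every wrong dose, but each escape can take exponentially longer than the previous one.

Our first contribution is a lower bound. With three doses, the expected number of wrong allocations can be $n/(\log n)^{O(1)}$. With four it can be $n/(\log\log n)^{O(1)}$, and each further dose adds one logarithm. Our second contribution is an upper bound with the same number of logarithms, curve by curve. To our knowledge, neither bound was previously known.

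Section 2 describes the design and defines the depth of a curve. Section 3 states the bounds and Section 4 gives examples. Section 5 treats the variant with admissible doses. The longer proofs are in the appendices.

## 2. MTD Identification with a Logistic Working Model

### 2.1 The Design

There are $K\ge2$ doses with toxicity probabilities $0<p_1<\dots<p_K<1$, and a target $\theta\in(0,1)$. The MTD $k^*$ minimizes $|p_k-\theta|$, and we call the other doses *wrong*. Patient $t$ receives dose $D_t$ and has a Bernoulli outcome with mean $p_{D_t}$. Among the first $t$ patients, $N_k(t)$ receive dose $k$, and $S_k(t)$ of these have a toxic outcome. The number of wrong allocations is
$$R_n=n-N_{k^*}(n).$$

Given effective doses $u_1<\dots<u_K$, the working model is
$$\psi_k(\beta)=\frac1{1+e^{-\eta_k(\beta)}},\qquad \eta_k(\beta)=\beta_0+\beta_1u_k .$$
For $\beta_1>0$, let $\kappa(\beta)$ be the dose minimizing $|\psi_k(\beta)-\theta|$, the lower one in case of a tie.

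We allow any prior density that is continuous and positive on $\{\beta_1>0\}$, vanishes elsewhere, and is at most a constant times $(1+|\beta|)^{-4}$. This includes the prior $\mathcal N(0,100)\otimes\mathrm{Exp}(1)$ of AKR. *Logistic Thompson Sampling* draws $\tilde\beta_t$ from the posterior $\Pi_t$ and allocates $D_{t+1}=\kappa(\tilde\beta_t)$. AKR recommend the dose $\hat k_t$ obtained by applying $\kappa$ to the posterior mean.

### 2.2 The Depth of a Toxicity Curve

For $j\ne k$, let $\beta^{jk}$ be the logistic curve that agrees with $p$ at doses $j$ and $k$. We call $p$ *generic* if each $\beta^{jk}$ has a unique dose closest to $\theta$, and no $|p_k-\theta|$ equals $0$ or $\min(\theta,1-\theta)$. Generic curves have a unique MTD. They form an open set of full measure, since the exceptions lie in the zero sets of finitely many nonzero analytic functions.

We write
$$j\to k\quad\text{if}\quad\kappa(\beta^{jk})=k .$$
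In words, exact knowledge of doses $j$ and $k$ leads the model to declare $k$ the MTD. This forces $p_k$ to be closer to $\theta$ than $p_j$.

A wrong dose $k$ is *plausible* if it is the unique MTD of some increasing logistic curve with $\psi_k=p_k$. Letting the slope grow shows that this is equivalent to $|p_k-\theta|<\min(\theta,1-\theta)$. For $\theta\le1/2$ the condition is simply $p_k<2\theta$. Any wrong dose to which an arrow points is plausible.

The *successor* of a wrong dose $k$ is the dose nearest to $k$ among the doses $\ell$ strictly between $k$ and $k^*$ with $k\to\ell$, if there is one.

**Definition.** A *chain* is a sequence of wrong doses $k_1,\dots,k_d$ such that $k_1$ is plausible, $k_1\to k_2$ if $d\ge2$, and $k_{i+1}$ is the successor of $k_i$ for $2\le i<d$. The *depth* of $p$ is the greatest length of a chain, or $1$ if there is no chain.

The distance to $\theta$ decreases strictly along a chain, so the depth is at most $K-1$.

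## 3. Logistic Thompson Sampling: an Iterated-Logarithmic Rate

We write $\log_{(d)}$ and $\exp_{(d)}$ for $d$-fold iterates. The constants $c,C>0$ below depend on $p$, $\theta$, the effective doses and the prior.

### 3.1 Bounds on the Number of Sub-Optimal Selections

**Theorem 1.** *Let $p$ be generic, of depth $d$. For all large $n$,*
$$n\,e^{-C\log_{(d)}n}\;\le\;\mathbb E[R_n]\;\le\;n\,e^{-c\log_{(d)}n}.$$

Thus $\mathbb E[R_n]=n/(\log_{(d-1)}n)^{\Theta(1)}$ when $d\ge2$. AKR's bound for independent priors is $O(\log n)$ on the same curves. In particular, the logistic design is not uniformly efficient in their sense, even on increasing curves.

Theorem 1 follows from two more precise statements.

**Theorem 2.** *Let $p$ be generic and have a chain of length $d$. For all large $n$, with probability at least $e^{-C\log_{(d)}n}$,*
$$N_{k^*}(n)\le C\log_{(d)}n\qquad\text{and}\qquad\hat k_n\ne k^*.$$

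**Theorem 3.** *Let $p$ be generic, of depth $d$. For all large integers $m$, with probability at least $1-e^{-cm}$,*
$$R_n\le\exp_{(d)}(Cm)+C\log n\qquad\text{for all }n\ge1.$$

*Proof of Theorem 1.* If there is a chain, the lower bound follows from Theorem 2. Otherwise $d=1$, and it suffices that the first patient receives a wrong dose with positive probability. For the upper bound, take $m=\lfloor\log_{(d)}n/(2C)\rfloor$ in Theorem 3. Then $\mathbb E[R_n]\le\sqrt n+C\log n+ne^{-cm}$ for large $n$. ∎

The mechanism behind Theorem 2 is the following. A run of $O(\log T)$ misleading outcomes, which has probability $T^{-O(1)}$, holds the trial at $k_1$ for $T$ patients. Another such run moves it to $k_2$. The model has now learned, from $T$ accurate observations, a slope under which $k_2$ is the MTD. It takes $e^{\Theta(T)}$ patients to unlearn that slope. These patients then determine the slope used at $k_3$, and so on. No further bad luck is needed, so the probability remains polynomial in $T$ while the duration becomes a tower.

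### 3.2 Bounds on the Error Probability

The failure lies in the allocations, so a different final analysis cannot repair it.

**Corollary 4.** *Let $p$ be generic, of depth $d$, with at least one plausible wrong dose.*

*(a) Recommending the most allocated dose has error probability $\exp(-\Theta(\log_{(d)}n))$.*

*(b) There is an increasing curve $q$ such that, for all large $n$, every recommendation rule applied to the data of this design errs with probability at least $e^{-C\log_{(d)}n}$ under $p$ or under $q$.*

Error probability $\alpha$ thus requires $\exp_{(d)}(\Theta(\log(1/\alpha)))$ patients. By comparison, AKR's bounds give $O(\alpha^{-1}\log\alpha^{-1})$ patients for Independent Thompson Sampling and $O(\log(1/\alpha))$ for Sequential Halving.

## 4. Curves of Large Depth

No calibration of the effective doses removes the worst case.

**Proposition 5.** *For every $\theta$ and all effective doses, there is a nonempty open set of generic curves of depth $K-1$. If $\theta<1/2$, the same holds for every depth $1\le d\le K-1$.*

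*Proof.* Choose $p_1<\theta$ with $\theta-p_1<1-\theta$. Given $p_k<\theta$, let $p_{k+1}$ increase to $\theta$. Then $\beta^{k,k+1}$ tends to an increasing curve with $\psi_{k+1}=\theta$, so $k\to k+1$ once $p_{k+1}$ is close enough to $\theta$. Choosing all the toxicities in this way makes $1,\dots,K-1$ a chain.

For depth $d$, choose $p_1,\dots,p_{d+1}$ in this way and put the remaining toxicities above $2\theta$. Those doses are not plausible and belong to no chain. All these conditions are open, and generic curves are open and dense. ∎

For numerical examples we take the setting of AKR's experiments: $\theta=0.3$, with $u_k$ the logits of $(0.06,0.12,0.20,0.30,0.40,0.50)$.

- If $p$ begins with $(0.05,0.20,0.29)$, then $\beta^{12}$ predicts toxicity $0.46$ at dose 3. Hence $1\to2$, and the trial can be held at too low a dose.
- If $p$ begins with $(0.29,0.35,0.50)$, then $\beta^{23}$ predicts toxicity $0.20$ at dose 1. Hence $3\to2$, and the trial can be held at too high a dose.

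All generic curves near either example have depth at least 2. Generic curves near $(0.01,0.15,0.25,0.29,0.298,0.301)$ have depth 5, because $k-1\to k$ whenever the first row below exceeds the second.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\psi_{k+1}(\beta^{k-1,k})$ | 0.634 | 0.370 | 0.325 | 0.305 |
| $2\theta-p_k$ | 0.450 | 0.350 | 0.310 | 0.302 |

On these curves $\mathbb E[R_n]=n/(\log\log\log\log n)^{\Theta(1)}$. The last gaps of this example are too small to matter clinically, whereas depth 2 already occurs for ordinary curves.

## 5. Revisiting the Restriction to Admissible Doses

AKR's variant TS_A renormalizes the probabilities $\Pi_t(\kappa=k)$ over a set of admissible doses. Dose $k$ is admissible if it skips no untried dose and $\Pi_t(\kappa<k)\le c_1$, for a fixed $c_1<1$. This restriction removes the rare escalations through which Thompson Sampling escapes.

**Proposition 6.** *If $\theta\le1/2$ and dose 1 is wrong, then with positive probability TS_A gives dose 1 to all but finitely many patients. Hence $\mathbb E[R_n]\ge cn$ for large $n$, even when the logistic model is correct.*

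## 6. Conclusion

AKR's logarithmic bound does not extend to the logistic model on increasing curves. What replaces it is an iterated logarithm whose order is the depth of the curve.

The constants $c$ and $C$ are not matched, and the results make no numerical prediction for a trial of 36 patients. We have assumed exact posterior sampling, cohorts of one patient and no start-up phase. Theorems 1–3 exclude non-generic curves, including those with $p_{k^*}=\theta$. Our upper bound on the error probability concerns the most allocated dose; for $\hat k_n$ we prove only the lower bound.

## Appendix A. Analysis of the Posterior Distribution

This appendix reduces the design to three rules that hold with high probability. Here $p$ is any increasing curve with no coordinate equal to $\theta$. Constants may change from line to line and may depend on the tolerances $\delta,\varepsilon,\rho$, but not on the data or on $m,n,T$.

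Reversing the doses and exchanging the two outcomes gives a problem of the same form. Throughout the appendices, we therefore treat only doses below the target when the side matters.

Let $y_k=\operatorname{logit}p_k$. Put $g_k=\psi_k+\psi_{k+1}-2\theta$ for $1\le k<K$, with $g_k=-\infty$ for $k\le0$ and $g_k=+\infty$ for $k\ge K$. Then $\kappa=k$ if and only if $g_{k-1}<0\le g_k$. For $0<\delta<\min_k|p_k-\theta|/2$, define the set of nearly optimal doses
$$A(\beta)=\{k: g_{k-1}(\beta)\le\delta,\ g_k(\beta)\ge-\delta\}.$$

For counts $N$ with total $t$, put
$$W_k=t-N_k,\qquad M=\min_kW_k,\qquad N_J=\sum_{j\in J}N_j,\qquad Z=\sum_{j<k}N_jN_k .$$
A *leader* is a dose with $W_k=M$. Along a trial, $M$ is nondecreasing. We have $Z\ge N_kW_k$ for every $k$, and hence $Z\ge tM/K$.

The negative log-likelihood is $U=\sum_k[N_k\log(1+e^{\eta_k})-S_k\eta_k]$. Its Hessian is $H=\sum_kv_kx_kx_k^\top$, where $x_k=(1,u_k)^\top$ and $v_k=N_k\psi_k(1-\psi_k)$. For $M>0$, direct inversion gives
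$$h_{ik}:=x_i^\top H^{-1}x_k=\frac{\sum_lv_l(u_l-u_i)(u_l-u_k)}{\sum_{j<l}v_jv_l(u_j-u_l)^2}.$$
In particular $h_{ik}\ge0$ when $|i-k|\le1$. On any fixed compact set of parameters, $\det H\ge cZ$ and $\operatorname{tr}H\le Ct$, so
$$|h_{ik}|\le\frac{CW_k}{Z}\le\frac{C}{\max(N_k,M)},\qquad H\succeq cM\,I. \tag{1}$$

### A.1 The Noiseless Fit

For $M>0$, let $b=b(N)$ minimize $U$ over $\mathbb R^2$ when $S_k=N_kp_k$ for all $k$. Tracking such a fit as a function of the allocations is the approach of Esponda et al. (2021). Here we need estimates that remain valid when one count is far larger than the others. Property (F4) below is related to the coherence of Cheung (2005).

**Lemma 7.** *The fit lies in the convex hull $B\subset\{\beta_1>0\}$ of the $\beta^{jk}$. For each $\delta>0$ there is an integer $\Lambda\ge2$ such that, for $j\neq k$ and $1\le i<K$:*

- **(F1)** *If $N_k\ge\Lambda(t-N_j-N_k)$, then $|\psi_k(b)-p_k|\le\delta$.*
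- **(F2)** *If $\min(N_j,N_k)\ge\Lambda(t-N_j-N_k)$, then $|g_i(b)-g_i(\beta^{jk})|\le\delta$.*
- **(F3)** *If $k\notin J$, $N_k\ge\Lambda W_k$ and $N_J\ge\Lambda(W_k-N_J)$, then*
$$\min_{l\in J}g_i(\beta^{lk})-\delta\le g_i(b)\le\max_{l\in J}g_i(\beta^{lk})+\delta.$$
- **(F4)** *When $N_k$ alone increases, $b$ moves at speed at most $C/M$. The fitted toxicities of $k$ and its neighbors move monotonically, in the direction given by the initial sign of $p_k-\psi_k(b)$.*

*Proof.* The fit solves $\sum_kN_k(p_k-\psi_k(b))x_k=0$. By the mean value theorem, $p_k-\psi_k(b)=\lambda_k(y_k-\eta_k(b))$ with $\lambda_k>0$. Thus $b$ is a weighted least squares line for the points $(u_k,y_k)$.

Cramer's rule and the Cauchy–Binet formula give Jacobi's classical representation: $b$ is the average of the $\beta^{jk}$ with weights proportional to $N_jN_k\lambda_j\lambda_k(u_j-u_k)^2$. Hence $b\in B$. The $\lambda_k$ are therefore bounded above and below, and the weight of $\beta^{jk}$ is at most $CN_jN_k/Z$.

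In (F1), the pairs not containing $k$ have total weight at most $C(t-N_j-N_k)W_k/Z\le C/\Lambda$. All other pairs have $\eta_k=y_k$, which proves (F1). Applying this weight bound to both $j$ and $k$ gives (F2).

In (F3), the pairs not containing $k$ and the pairs $\{k,l\}$ with $l\notin J$ have total weight at most $C/\Lambda$. The remaining curves lie on the line $\eta_k=y_k$, along which each $g_i$ is monotone.

Finally, $\partial\eta_i(b)/\partial N_k=h_{ik}(p_k-\psi_k(b))$. Taking $i=k$ shows that $p_k-\psi_k(b)$ solves a homogeneous linear differential equation, so it keeps its sign. Now (F4) follows from (1) and the sign of $h_{ik}$. ∎

### A.2 Posterior Estimates

**Lemma 8.** *Fix $\rho>0$. If $\varepsilon$ is small enough, $M$ is large enough and $|S_k-N_kp_k|\le\varepsilon\max(N_k,M)$ for all $k$, then*
$$\int_{|\beta-b|>\rho}(1+|\beta|)\,d\Pi\le e^{-cM}.$$

*Proof.* We may assume that the closed $\rho$-neighborhood of $B$ lies in $\{\beta_1>0\}$. Move $S$ linearly, in unit time, from $(N_kp_k)_k$ to its actual value. The minimizer of $U$ moves with $\dot\eta_i=\sum_kh_{ik}(S_k-N_kp_k)$. By (1), its speed is at most $C\varepsilon$ while it is within distance 1 of $B$. So the actual $U$ has a minimizer $\hat\beta$ within $\rho/2$ of $b$.

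Normalize $U(\hat\beta)=0$. By (1) and convexity, $U(\beta)\ge cM|\beta-\hat\beta|$ when $|\beta-\hat\beta|\ge\rho/2$. Convexity also gives $U((\beta+\hat\beta)/2)\le U(\beta)/2$, so $\int e^{-U/2}\le4\int e^{-U}$. Therefore
$$\int_{|\beta-\hat\beta|>\rho/2}(1+|\beta|)e^{-U}\,d\beta\le Ce^{-cM}\int e^{-U}\,d\beta .$$
In particular, the ball of radius $\rho/2$ around $\hat\beta$ carries at least half of $\int e^{-U}$. The prior density is bounded below on this ball and bounded above everywhere, which gives the claim. ∎

Let $k^+=k+1$ if $p_k<\theta$, and $k^+=k-1$ otherwise. Call $k$ *terminal* if $k^+$ is not a dose. Only the MTD can be terminal.

**Lemma 9.** *Fix $\rho>0$. For $\varepsilon$ small enough and $\Gamma_0$ large enough, suppose that $|S_k-N_kp_k|\le\varepsilon N_k$ and $N_k\ge\Gamma_0(1+W_k)$.*

*(a) We have $\Pi(|\eta_k-y_k|>\rho)\le e^{-cN_k}$.*

*(b) If $k$ is not terminal, then $\Pi(\kappa=k^+)\ge e^{-C(1+W_k)}$.*

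*(c) If moreover $W_k$ is large enough, $k\in A(b)$, and $|S_i-N_ip_i|\le\varepsilon W_k$ for $i\ne k$, then*
$$\Pi(\kappa\notin\{k,k^+\})\le e^{-cW_k}\,\Pi(\kappa=k^+).$$

*Proof.* Assume $p_k<\theta$, and use the coordinates $(x,z)=(\eta_k,\beta_1)$. We may decrease $\rho$ freely. Let $\Sigma$ be the strip $|x-y_k|\le\rho$. The likelihood is the product of a factor $f(x)$ from dose $k$ and a factor from the other doses. The latter is at most 1 everywhere and at least $e^{-CW_k}$ on compact sets.

(a) The function $N_k^{-1}\log f$ is concave, and it has a strict maximum at $y_k$ when $S_k=N_kp_k$. For small $\varepsilon$ there is thus a fixed interval $I$ around $y_k$ with $\sup_{|x-y_k|>\rho}f\le e^{-2cN_k}\inf_If$. Comparison with $I\times[1,2]$ gives $\Pi(\Sigma^c)\le Ce^{CW_k-2cN_k}$, which is at most $e^{-cN_k}$ for large $\Gamma_0$.

(b) Let $z_0>0$ be the slope for which $\psi_{k+1}=\theta$ at $x=y_k$. Choose $0<r<z_0/2$ so that
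$$\psi_k<\theta,\qquad g_k<(p_k-\theta)/2<-\delta,\qquad g_{k+1}>0$$
on the square $|x-y_k|\le2r$, $|z-z_0|\le2r$. Take $\rho\le2r$. Then $\kappa=k+1$ on the rectangle $Q=\Sigma\cap\{|z-z_0|\le r\}$.

The unnormalized posterior mass of $Q$ is at least $ce^{-CW_k}\int_{|x-y_k|\le\rho}f$. By the tail condition on the prior, that of $\Sigma$ is at most $C\int_{|x-y_k|\le\rho}f$. Since $\Pi(\Sigma)\ge1/2$ by (a), this proves (b).

(c) Both $g_k$ and $g_{k+1}$ are nondecreasing in $z$. Hence on $\Sigma$ we have $\kappa\ge k$, and $\kappa\ge k+2$ forces $z<z_0-2r$. For large $\Gamma_0$, (F1) with a smaller tolerance gives $b\in\Sigma$. As $g_k(b)\ge-\delta$, the slope of $b$ exceeds $z_0+2r$. Now consider
$$-\partial_zU=\sum_{i\ne k}(u_i-u_k)(S_i-N_i\psi_i).$$
With $N_ip_i$ in place of $S_i$, this expression vanishes at $b$. It decreases in $z$, at rate at least $cW_k$ on compact sets, and it is $CW_k$-Lipschitz in $x$. Thus
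$$-\partial_zU\ge(cr-C\rho-C\varepsilon)W_k\quad\text{on }\Sigma\cap\{z\le z_0+r\}.$$
For small $\rho$ and $\varepsilon$, the likelihood at $(x,z)\in\Sigma$ with $z<z_0-2r$ is at most $e^{-cW_k}$ times the likelihood at any $(x,z')\in Q$. Integration gives $\Pi(\Sigma\cap\{\kappa\ge k+2\})\le Ce^{-cW_k}\Pi(Q)$. Finally, (a) and (b) give $\Pi(\Sigma^c)\le e^{-W_k}\Pi(\kappa=k+1)$ for large $\Gamma_0$. ∎

### A.3 Three Rules

Write $A_t=A(b(N(t)))$. Call the data *$(\varepsilon,m)$-accurate* if $|S_k-N_kp_k|\le\varepsilon\max(N_k,m)$ for all $k$.

**Proposition 10.** *There are $\gamma\in(0,1)$ and $\Gamma\ge2$ such that the following holds for every small enough $\varepsilon$ and all large $m$. Suppose the data are $(\varepsilon/2,m)$-accurate at a stopping time $s$. With conditional probability at least $1-e^{-cm}$, at all times $t\ge s$ the data are $(\varepsilon,m)$-accurate and:*

- **(R1)** *If $N_k\ge\Gamma\max(m,W_k)$, then $|\psi_k(\tilde\beta_t)-p_k|\le\delta$.*
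- **(R2)** *If $k$ is not terminal, then $N_k\le s+\exp(\Gamma\max(m,W_k))$.*
- **(R3)** *If $M\ge m$, then $\hat k_t\in A_t$, and either $D_{t+1}\in A_t$ or the allocation is a* probe. *A probe means that $t>e^{\gamma M}$, the leader $L$ lies in $A_t$, and $D_{t+1}=L^+$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability $1-Ce^{-cm}$ the sum of the first $j$ new outcomes at each dose is within $(\varepsilon/2)\max(j,m)$ of its mean, for all $j$. This gives accuracy. Below we count only times at which the data are accurate.

For (R1), the hypothesis implies $N_k\ge t/2$ and $t\ge m$. By Lemma 9(a), a violation has total probability at most $\sum_{t\ge m}e^{-ct}$.

For (R2), fix $w\ge m$ and consider the times with $W_k\le w$ and $N_k\ge\Gamma_0(1+w)$. At each of them $W_k$ increases with probability at least $e^{-C(1+w)}$, by Lemma 9(b). Their expected number is therefore at most $(w+1)e^{C(1+w)}$. A violation with $\max(m,W_k)=w$ requires at least $e^{\Gamma w}-\Gamma_0(1+w)-1$ such times. For large $\Gamma$, Markov's inequality bounds its probability by $e^{-w}$. We sum over $w$ and $k$.

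For (R3), choose $\rho$ so that $\kappa(\beta)\in A(b)$ whenever $b\in B$ and $|\beta-b|\le2\rho$. Lemma 8 gives $\hat k_t\in A_t$, and $\Pi_t(\kappa\notin A_t)\le e^{-2\gamma M}$ for some $\gamma\in(0,1)$. Fix $w\ge m$ and consider the times with $M=w$. Those with $t\le e^{\gamma w}$ contribute at most $e^{-\gamma w}$ to the probability of a violation.

At the remaining times, Lemma 9 applies to the leader $L$. If $L$ is terminal, then $L\in A_t$ by (F1), and a violation has probability at most $e^{-ct}$ by Lemma 9(a). These terms are summed once over $t\ge m$.

If $L$ is not terminal, a violation has probability at most $2e^{-cw}\Pi_t(\kappa\ne L)$. When $L\in A_t$, this is Lemma 9(c). When $L\notin A_t$, it holds because $\Pi_t(\kappa\ne L)\ge1/2$. Allocating a dose other than $L$ increases $M$, so the sum of $\Pi_t(\kappa\ne L)$ over these times has expectation at most 1. Summing over $w\ge m$ completes the proof. ∎

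## Appendix B. Analysis of the Trajectories

From now on $p$ is generic. Fix $\delta$ so that $4\delta$ is smaller than each of the positive numbers
$$|p_k-\theta|,\qquad \big||p_k-\theta|-\min(\theta,1-\theta)\big|,\qquad |g_i(\beta^{jk})|,\qquad \min_B\,(g_{i+1}-g_i).$$
Take $\Lambda$ from Lemma 7 and put $\Lambda_1=(\Lambda+2)^{K+2}$. Dose $k$ *dominates* if $N_k\ge\Lambda_1W_k$. It is *captured* if it dominates and belongs to $A_t$.

This appendix is deterministic. We follow a trajectory from a time after which $M\ge m$ and (R3) holds, and we write $g_i$ for $g_i(b(N(t)))$. We take $m$ so large that one patient changes each finite $g_i$ by less than $\delta/2$, and that the leader dominates whenever $t>e^{\gamma M}$.

Let $a$ be the number of doses below the target. Doses $a$ and $a+1$, when they exist, are *central*. The MTD is central, and we denote the other central dose, if any, by $k^\dagger$. The trial is in

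- *stage $k$*, for $k<a$, if $g_{k-1}<-\delta\le g_k$;
- *stage $k$*, for $k>a+1$, if $g_{k-1}\le\delta<g_k$;
- the *central stage* otherwise, that is, if $g_{a-1}<-\delta$ and $g_{a+1}>\delta$.

A curve with $\psi_k<\theta$ has $\kappa\ge k$. Hence, for $j\ne k$,
$$p_k<\theta\ \text{ and }\ j\not\to k\quad\Longrightarrow\quad g_k(\beta^{jk})<-4\delta. \tag{2}$$

**Lemma 11.** *(a) In stage $k<a$, only $k$ and $k+1$ are allocated or belong to $A_t$, and $k$ belongs to $A_t$. No dose other than $k$ is captured. In the central stage, only central doses are allocated or captured.*

*(b) From any time in a noncentral stage $k$ to its exit time, $W_k$ grows by a factor of at most $\Lambda+2$.*

*(c) The stage changes only by one step toward the center. The central stage is never left.*

*Proof.* Let $k<a$. If $g_k\ge-2\delta$, then $\psi_{k+1}(b)\ge\theta-\delta>p_{k+1}+\delta$. By (F1),
$$N_{k+1}<\Lambda(t-N_k-N_{k+1}), \tag{3}$$
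so $k+1$ does not dominate. Part (a) now follows from the definitions and (R3), using $a^+=a+1$ and $(a+1)^+=a$ in the central stage. The right side of (3) is constant during stage $k$, which gives (b).

For (c), we show that the inequality $g_k<-\delta$ persists. One step could break it only if $g_k\ge-3\delta/2$. In that case $A_t=\{k+1\}$, and (3) excludes a probe. So dose $k+1$ is allocated. Since $\psi_{k+1}(b)>p_{k+1}$, (F4) shows that $g_k$ does not increase. No stage is skipped, because $g_{k+1}-g_k>4\delta$. ∎

**Lemma 12.** *If $k$ is captured and $J$ is a set of other doses with no arrow to $k$, then $N_J<\Lambda(W_k-N_J)$.*

*Proof.* Assume $p_k<\theta$. If the inequality failed, (F3) and (2) would give $g_k<-\delta$, and so $k\notin A_t$. ∎

**Lemma 13.** *Suppose that, at some time in a noncentral stage $k$, a dose $L\ne k$ satisfies $L\not\to k$ and $N_L\ge\Lambda(\Lambda+2)W_L$. Then the stage ends, and $W_L$ grows by a factor of at most $\Lambda+1$ until it does.*

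*Proof.* Assume $k<a$. By (3), $L\ne k+1$. Let $w$ be the current value of $W_L$, and suppose the stage continues after $\Lambda w$ more patients. Then (F3) applies to dose $L$ with $J=\{k,k+1\}$. We have $g_k(\beta^{Lk})<-4\delta$ by (2), and $g_k(\beta^{L,k+1})<-4\delta$ because $p_{k+1}<\theta$. Hence $g_k<-\delta$, a contradiction. ∎

The next lemma explains the role of successors.

**Lemma 14.** *Suppose that a dose $L<a$ is captured.*

*(a) If some $k\in(L,a]$ satisfies $L\to k$, take the smallest. From then until the first time at which $k$ is captured and $t>e^{\gamma M}$, the allocations and the sets $A_t$ stay in $[L,k]$, and no dose other than $L$ and $k$ is captured.*

*(b) If there is no such $k$, no wrong dose other than $L$ is captured later.*

*Proof.* By Lemma 11(a), the trial is in stage $L$. Lemma 11(b) bounds the growth of $W_L$ in this stage. Lemma 13 bounds it in each following noncentral stage $i$ with $L\not\to i$. By the choice of $\Lambda_1$, the inequality $N_L\ge\Lambda(\Lambda+2)W_L$ holds throughout these stages, so no other dose is captured in them.

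(a) On leaving stage $k-1$ we have $-2\delta\le g_{k-1}<-\delta$, and so $g_k>\delta$. If $N_k$ alone now increases, $g_k$ is monotone by (F4). For large $N_k$, (F2) gives $g_k\ge g_k(\beta^{Lk})-\delta>\delta$. Hence $g_k>\delta$ along the whole path. Also $g_{k-1}<-\delta$ persists, so $A_t=\{k\}$. By (R3), only $k$ is allocated until it is the leader and $t>e^{\gamma M}$.

(b) We may assume that $k^\dagger$ exists. We first check that $L\not\to k^\dagger$. This is part of the hypothesis if $k^\dagger=a$. Suppose instead that $k^*=a$ and $L\to a+1$. Then
$$\psi_a(\beta^{L,a+1})<2\theta-p_{a+1}<p_a,$$
so $\beta^{La}$ is steeper than $\beta^{L,a+1}$. It follows that $g_a(\beta^{La})>p_a+p_{a+1}-2\theta>0$. Thus $L\to a$, contrary to the hypothesis.

We also have $k^*\not\to k^\dagger$. Throughout the central stage, $N_L$ is at least $\Lambda$ times the total count outside $\{L,a,a+1\}$. Lemma 12 with $J=\{L,k^*\}$ shows that $k^\dagger$ is never captured. ∎

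## Appendix C. Upper Bound on the Number of Wrong Allocations: Proof of Theorem 3

Work on the event of Proposition 10 with $s=0$. Let $\tau$ be the first time at which $M=m$.

**Step 1: before $\tau$.** For $n<\tau$ we have $R_n\le m+e^{\Gamma m}$. This is immediate if the leader is $k^*$, and follows from (R2) otherwise. So we may assume $\tau<\infty$.

When $N_k\ge\Gamma\max(m,W_k)$, rule (R1) forces the allocation of $k$ if $k$ is terminal. It forbids the allocation of $k$ if $k$ is wrong and not plausible, which we call *implausible*. Patient $\tau$ does not receive a current leader. Together with (R2), these facts give
$$\tau\le m+e^{\Gamma m},\qquad N_j(\tau)\le\Gamma m+1\ \text{ for every implausible }j. \tag{4}$$

**Step 2: the captured doses.** Let $\ell_1,\dots,\ell_r$ be the distinct wrong doses captured from time $\tau$ on, in order. We show that $\ell_{i+1}$ is the successor of $\ell_i$.

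During the central stage, the number $V$ of patients at noncentral doses is constant. In that stage, (F2) gives
$$k^\dagger\in A_t\quad\Longrightarrow\quad\min(N_{k^*},N_{k^\dagger})<\Lambda V. \tag{5}$$
Once $k^*$ is captured we have $N_{k^*}\ge\Lambda V$, so $k^\dagger$ cannot be captured afterwards.

For $i<r$, the dose $\ell_i$ is noncentral by Lemma 11. Apply Lemma 14 to it. Case (b) is impossible because another wrong dose is captured later. For the same reason, the dose $k$ of case (a) is not $k^*$. Hence $k$ is the successor of $\ell_i$ and equals $\ell_{i+1}$.

**Step 3: durations.** Consider a noncentral stage $k$ that starts at time $t_0\ge\tau$. By Lemma 11(b), $W_k\le Ct_0$ throughout it. If $k$ is never captured, then $N_k<\Lambda_1W_k$ during the stage, which therefore ends by time $Ct_0$. If $k$ is first captured when $W_k=w$, then $w\le Ct_0$. In that case Lemma 11(b) and (R2) show that the stage ends by time $e^{Cw}$.

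Now let the central stage start at time $t_0$, so that $V\le t_0$. The only wrong dose still allocated is $k^\dagger$. A probe allocates it only when $N_{k^\dagger}\le M<\gamma^{-1}\log t$. At its other allocations, (5) gives $N_{k^\dagger}<\Lambda V$ or $W_{k^\dagger}<(\Lambda+1)V$. There are two cases.

- If $k^\dagger$ is never captured, then $N_{k^\dagger}\le CV$ at those allocations. So $R_n\le Ct_0+C\log n$.
- If $k^\dagger$ is first captured when $W_{k^\dagger}=w$, then $V\le w\le Ct_0$ by (5). Rule (R2) gives $R_n\le e^{Cw}+C\log n$.

There are at most $K$ stages. If $r=0$, we obtain $R_n\le C\tau+C\log n$, and (4) finishes the proof. Otherwise let $w_1$ be the value of $W_{\ell_1}$ at the first capture of $\ell_1$. Composing the bounds gives
$$w_1\le C\tau\le e^{Cm},\qquad R_n\le\exp_{(r)}(Cw_1)+C\log n. \tag{6}$$

**Step 4: the start of the chain.** By Lemma 12, at the first capture of $\ell_1$ the doses $j$ with $j\to\ell_1$ have together more than $w_1/(\Lambda+1)$ patients. These doses are wrong. Their existence shows that $\ell_1$ is plausible, so $\ell_1,\dots,\ell_r$ is a chain and $r\le d$.

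If one such $j$ is plausible, then $j,\ell_1,\dots,\ell_r$ is a chain. So $r+1\le d$, and (6) finishes the proof.

Otherwise we show that each such $j$ has at most $Cm$ patients at that time. This gives $w_1\le Cm$, and (6) again finishes the proof.

By (4), we need only consider a dose $j$ that is allocated between $\tau$ and the capture. Assume $p_j<\theta$. If $j=a$, then $\ell_1$, being wrong and closer to the target, exceeds $a+1$. The trial has then visited only stages above $a+1$, where dose $a$ is not allocated. So $j<a$, and $j$ is allocated only in stages up to $j$.

All doses up to $j$ are implausible. No arrow points to them, and by Lemma 12 none is captured. If $\tau\le(\Lambda_1+\Gamma+2)m$, Step 3 shows that their stages end by time $Cm$. Otherwise the leader $L$ at time $\tau$ dominates, and it is not implausible by (4). Lemma 13 then applies to these stages in turn, and gives $N_j\le W_L\le Cm$ when they end. ∎

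## Appendix D. Lower Bound: Proofs of Theorem 2 and Corollary 4

We use the standard change of measure for bandits, which Fan and Glynn (2021) also use for regret tails. The allocation probabilities depend only on the history, so they cancel in likelihood ratios. Suppose an event is determined by a bounded stopping time, and involves at most $w$ patients at doses where two fixed curves differ. Then its probabilities under the two curves differ by a factor of at most $e^{Cw}$. The same holds conditionally on an initial history.

Let $k_1,\dots,k_d$ be a chain. By plausibility, there is a logistic curve $p'$ that agrees with $p$ at $k_1$ and has unique MTD $k_1$. If $d\ge2$, let $p''=\psi(\beta^{k_1k_2})$. This curve agrees with $p$ at $k_1$ and $k_2$, and has unique MTD $k_2$.

Neither curve has a coordinate equal to $\theta$, so Proposition 10 applies to both. For a logistic curve, the fit $b$ is constant. With small tolerances $\delta$, we therefore have $A_t=\{k_1\}$ under $p'$ and $A_t=\{k_2\}$ under $p''$. Fix a small $\varepsilon$, and use the proposition for $p'$, $p''$ and $p$ with accuracies $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon$. Let $T$ be a large integer.

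**Step 1: holding the trial at $k_1$.** Every dose equals $\kappa(\beta)$ on an open set of parameters, so every finite history has positive probability. Fix a large constant $m_1$. Take a history with $2m_1$ patients at $k_1$, $m_1$ patients at one other dose, and $|S_k-N_kp'_k|\le1$ for all $k$.

Under $p'$, the rules with $m=m_1$ hold after this history with probability at least $1/2$. Every later allocation outside $k_1$ is then a probe, so $k_1$ remains the leader. At time $T$,
$$W_{k_1}\le C\log T,\qquad \hat k_T=k_1,\qquad |S_{k_1}-N_{k_1}p_{k_1}|\le\tfrac\varepsilon4N_{k_1}. \tag{7}$$
Thus (7) has probability bounded below under $p'$, and probability at least $T^{-C}$ under $p$. If $d=1$, taking $T=n$ proves Theorem 2.

**Step 2: moving to $k_2$.** Condition on a history satisfying (7), and let the later outcomes follow $p''$. Take $m_2=\lceil C'\log T\rceil$. For large $C'$ we have $W_{k_1}(T)<m_2$, and the data are $(\varepsilon/4,m_2)$-accurate for $p''$. The rules with $m=m_2$ then hold with probability at least $1/2$.

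By (R2), $W_{k_1}$ reaches $m_2$ by time $T^C$. From then on, (R3) allocates only $k_2$ as long as $k_1$ is the leader. So there is a first time $s\ge T$, with $s\le T^C$, at which
$$N_{k_1}>N_{k_2}=\lceil T/2\rceil,\qquad s-N_{k_1}-N_{k_2}\le m_2,$$
and $|S_k-N_kp_k|\le\varepsilon N_k/2$ for $k\in\{k_1,k_2\}$. By the change of measure, such a time exists under $p$ with conditional probability at least $T^{-C}$.

**Step 3: following the chain.** At time $s$, the data are $(\varepsilon/2,m)$-accurate for $p$, with $m=\lceil T/2\rceil\le M$. The rules for $p$ hold afterwards with probability at least $1/2$.

By (F2), $A_t=\{k_2\}$ as long as only $k_2$ is allocated. By (R3), this continues until a time $t_2$ at which $k_2$ is captured and $t_2>e^{\gamma M}\ge e^{\gamma T/2}$.

A dose that has a successor is noncentral. We can therefore apply Lemma 14(a) repeatedly, and each stage ends by Lemma 11(b) and (R2). This gives times $t_2<t_3<\dots<t_d$ at which $k_2,\dots,k_d$ are captured. For $i\ge3$,
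$$t_i>e^{\gamma M(t_i)}\ge\exp\big(\gamma N_{k_{i-1}}(t_{i-1})\big)\ge e^{\gamma t_{i-1}/2}.$$
Put $t_1=T$. For large $T$ these bounds give $\gamma t_i/4\ge\exp(\gamma t_{i-1}/4)$, so $t_d\ge\exp_{(d-1)}(\gamma T/4)$. Between times $s$ and $t_d$, all allocations and all sets $A_t$ lie between $k_2$ and $k_d$. This interval excludes $k^*$.

Choose $T=\lceil(4/\gamma)\log_{(d-1)}n\rceil$. Then $s\le n\le t_d$ for large $n$, and $\log T=O(\log_{(d)}n)$. The three steps succeed together with probability at least $T^{-C}\ge e^{-C\log_{(d)}n}$. When they do, $\hat k_n\in A_n$ is wrong, and the following event holds:

> $E_n$: apart from $k_1$ and the doses from $k_2$ to $k_d$, all doses together have received at most $C\log_{(d)}n$ of the first $n$ patients.

This proves Theorem 2. ∎

**Proof of Corollary 4.** For (a), the lower bound follows from Theorem 2. An error implies $R_n\ge n/2$, so the upper bound follows from Theorem 1 and Markov's inequality.

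For (b), take a chain of length $d$ and assume $p_{k_d}<\theta$. Since $k_d$ is plausible, $2\theta-p_{k_d}<1$. Obtain $q$ from $p$ by raising the toxicities in $(p_{k_d},\,2\theta-p_{k_d}]$ to increasing values slightly above $2\theta-p_{k_d}$. The MTD of $q$ is $k_d$.

The curve is unchanged at $k_1$ and at the doses from $k_2$ to $k_d$, because each of these is either $k_d$ itself or farther from the target. We apply the change of measure on $E_n$; when $d=1$, this event is $\{W_{k_1}(n)\le C\log n\}$. For any recommendation $\tilde k$,
$$\mathbb P_p(\tilde k\ne k^*)+\mathbb P_q(\tilde k\ne k_d)\ \ge\ \mathbb P_p(E_n,\tilde k\ne k^*)+\mathbb P_q(E_n,\tilde k=k^*)\ \ge\ e^{-C\log_{(d)}n}\,\mathbb P_p(E_n).$$
The lower bound on $\mathbb P_p(E_n)$ proved above completes the argument. ∎

## Appendix E. Analysis of TS_A: Proof of Proposition 6

Dose 1 is always admissible and has positive allocation probability. Fix a large integer $w$. If, with positive probability, fewer than $w$ patients ever receive a higher dose, we are done. Otherwise, with positive probability, the first $w$ such patients all have toxic outcomes.

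Extend such a history by a long finite run at dose 1, after which $|S_1-N_1p_1|\le1$. This extension has positive probability. By Hoeffding's inequality, with positive probability $|S_1-N_1p_1|\le\varepsilon N_1$ then holds forever.

Use the coordinates $(x,z)=(\eta_1,\beta_1)$. Since $\theta\le1/2$, there is a $z_0>0$ such that $\kappa=1$ whenever $|x-y_1|\le1$ and $z>z_0$. In this strip, for fixed $x$, the likelihood of the $w$ toxic outcomes at any $z\le z_0$ is at most $e^{-cw}$ times their likelihood at any $z\in[z_0+1,z_0+2]$.

The proof of Lemma 9(a), which uses only the data at dose 1, controls the mass outside the strip. As long as no further higher dose is allocated, we obtain
$$\Pi_t(\kappa\ge2)\le Ce^{-cw}+e^{-cN_1}<1-c_1 .$$
Hence dose 1 is the only admissible dose, and by induction it remains so. ∎
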